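# The Value of the Status Updating Game without Feedback or Diversity against an Eavesdropping Adversary

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a base station that updates $N\ge2$ users over $T$ time slots, one user per slot, without sub-carrier diversity. An adversary blocks one user in each of at most $\alpha T$ slots. The base station may use any randomized schedule that does not rely on feedback, and the adversary overhears all past transmissions. For fixed $\alpha\in(0,1)$ and all $T\ge C_0(\alpha)N^{3/2}$, we show that the average age at equilibrium is
$$\frac{\alpha^2T}{2N}+\frac N2+\Theta\Big(\sqrt N+\frac{\log\log T}{N}\Big).$$
For fixed $N$ and growing $T$, the last term equals $(1+o(1))\frac{\alpha}{N}\log_2\log_2T$. A single algorithm, which knows neither $\alpha$ nor $T$, attains both statements. Stationary algorithms, to which earlier equilibrium results were confined, pay about $N$ in place of $N/2$, and at least order $\log T$ in place of $\log\log T$.

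## I. Introduction

Remote control, industrial monitoring and vehicular networks need their receivers to hold recent information. This requirement is measured by the *age of information*, the time elapsed since the latest received update was generated [1], [2]. Because age accumulates between deliveries, it depends on how evenly they are spaced. With $N$ users and no interference, round robin has long-run average age $(N+1)/2$, whereas drawing a uniformly random user in each slot gives $N$. Scheduling for age over stochastic channels is studied in [3].

Several works add an adversary. In [4], [5] it is an interferer, in [6] it delays updates in continuous time, and in [7] it controls the channels without a budget and performance is measured by the competitive ratio. The works closest to ours are those of Banerjee and Ulukus [8]–[10], whose adversary blocks at most $\alpha T$ slots. Without diversity, [8] shows that every algorithm suffers age at least $\alpha^2T/(2N)$. References [9], [10] study the game between stationary randomized algorithms and fixed blocking patterns. They find no Nash equilibrium, and identify uniform scheduling as the Stackelberg solution, with age $\alpha^2T/(2N)+N+O(1)$ for large $T$. An adversary that observes past transmissions appears in [11], in a model with diversity. Schedule randomization against such listeners is used in protocol design [12], [13]. Evenly spaced random schedules are studied in the security game of [14], where the attacker neither observes nor cancels visits.

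The term $\alpha^2T/(2N)$ is the unavoidable cost of starving one user. The game is played over the remaining terms, and these works do not determine them beyond stationary algorithms. The difficulty is that a regular schedule is predictable, so a listener can save its budget in slots where its victim is unlikely to be served. An unpredictable schedule occasionally neglects a user, so a listener can wait for that moment before attacking.

In this paper, we resolve this conflict for all algorithms without feedback. For fixed $\alpha$ and $T\ge C_0(\alpha)N^{3/2}$, the value of the game exceeds $\alpha^2T/(2N)+N/2$ by $\Theta(\sqrt N+(\log\log T)/N)$, and for fixed $N$ we find the exact coefficient of $\log\log T$ (Theorem 4). Thus, in a large network, almost all of the advantage of round robin survives the attack unless $T$ is doubly exponential in $N^2$. On the other hand, even with two users, no algorithm without feedback keeps the age within a constant of $\alpha^2T/(2N)$. We first prove two lower bounds, and then construct one algorithm that meets both. The lower bounds use both eavesdropping and the absence of feedback. We determine the $\sqrt N$ term only up to a constant factor.

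Our algorithm draws positions from a recency list, as in the LRU stack model of program behavior [15]. The repeated squaring behind $\log\log T$ is similar in spirit to layered induction for balanced allocations [16]. We also use the moment argument of Khas'minskii [17]. Apart from the minimax theorem, all results that we need are proved below.

## II. System Model and Problem Formulation

In slot $t\in\{1,\dots,T\}$, the base station schedules $X_t\in\{0,1,\dots,N\}$ and the adversary blocks $J_t\in\{0,1,\dots,N\}$, where $0$ means idle. User $i$ has a *delivery* if $X_t=i$ and $J_t\ne i$. Its age starts at $v_i(1)=1$. We have $v_i(t+1)=1$ after a delivery in slot $t$, and $v_i(t+1)=v_i(t)+1$ otherwise.

A *scheduling algorithm* $\pi$ is any probability distribution on $(X_1,\dots,X_T)$. It may have hidden memory and may depend on $N,T,\alpha$, but it does not react to the adversary. An *adversarial strategy* $\sigma$ chooses $J_t$ from $X_1,\dots,X_{t-1}$, possibly at random, with $J_t\neq0$ in at most $B=\alpha T$ slots on every sample path. We assume that $B$ is an integer. Define
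$$\Delta^{\pi,\sigma}=\frac1{NT}\sum_{t=1}^T\sum_{i=1}^N\mathbb E[v_i(t)],\qquad \Delta^*=\min_\pi\max_\sigma\Delta^{\pi,\sigma}.$$
Both players have finitely many pure strategies. By the minimax theorem, a Nash equilibrium exists in these randomized strategies, and its average age is $\Delta^*$. This is also the Stackelberg value when the base station leads.

Throughout, logarithms are to base 2 and $\alpha\in(0,1)$ is fixed. The positive constants $c,C$ and those in $O(\cdot)$ and $\Theta(\cdot)$ depend only on $\alpha$. We always assume
$$N\ge2,\qquad T\ge C_0N^{3/2}, \tag{1}$$
where $C_0=C_0(\alpha)$ is sufficiently large. We write $T_0=\min\{B,T-B\}$.

Cutting the horizon after every delivery to user $i$ divides it into the *gaps* of user $i$. A gap of length $\ell$ contributes $\ell(\ell+1)/2$ to $\sum_tv_i(t)$. Quantities computed from the same schedule with no blocking are called *nominal*. Let $a_i(t)$ be the nominal age and $\Delta_0$ the nominal average age. Let
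$$V=\sum(\ell-N)^2,$$
where the sum is over the lengths of all nominal gaps of all users. The following lemma gives the cost of irregularity.

**Lemma 1.** *Every scheduling algorithm satisfies*
$$\Delta_0\ge\frac{N+1}2-\frac{N^2}{2T}+\frac{\mathbb E[V]}{2NT}.$$

**Proof:** There are at most $T+N$ nominal gaps, and their lengths sum to $NT$. Hence $\sum\ell^2\ge V+2N^2T-N^2(T+N)$. Substitute this into $NT\Delta_0=\frac12\mathbb E[\sum\ell^2+NT]$. ∎

## III. Lower Bounds for Arbitrary Scheduling Algorithms

Fix $\pi$. Let $\mathcal F_t$ be the history $X_1,\dots,X_{t-1}$, and let
$$q_i(t)=\mathbb P(X_t=i\mid\mathcal F_t).$$
Call slot $t$ *$L$-quiet* for user $i$ if $q_i(t)\le1/(2L)$. Let $S_i(s,L)$ be the number of such slots in $[s,s+L-1]$. We first show that quiet slots stretch the adversary's budget.

**Lemma 2.** *Let $L\le B$ and $s+L-1\le T-B$. An adversary that has its full budget at slot $s$ can, by blocking only user $i$, ensure that the longest gap $\ell$ of that user satisfies*
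$$\mathbb E[\ell\mid\mathcal F_s]\ge B+\tfrac12\mathbb E[S_i(s,L)\mid\mathcal F_s].$$

**Proof:** Write $S=S_i(s,L)$. Starting at $s$, block user $i$ in every slot except the $L$-quiet slots of $[s,s+L-1]$, until the budget is spent. Then every other slot of $[s,s+B+S-1]$ is blocked, and this interval lies within the horizon.

If the user is scheduled in none of the skipped slots, then $\ell\ge B+S$. Otherwise, $\ell\ge B+S-L$. By the union bound, the second case has conditional probability at most $\mathbb E[S\mid\mathcal F_s]/(2L)$. ∎

A user with a gap of length $\ell$ has total age at least $T+\ell(\ell-1)/2$. Thus, if $\mathbb E[\ell]\ge B+\gamma$ with $\gamma\ge0$, Jensen's inequality and $T-B\ge1$ show that the expected total age of the victim is at least
$$T+\frac{(B+\gamma)(B+\gamma-1)}2\ge\frac{B^2}2+B\gamma+\frac T2. \tag{2}$$

In the following theorem, we show that avoiding quiet slots forces an irregular schedule.

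**Theorem 1.** *Under (1), every scheduling algorithm satisfies*
$$\max_\sigma\Delta^{\pi,\sigma}\ge\frac{\alpha^2T}{2N}+\frac N2+c\sqrt N.$$

**Proof:** Let $L=\lceil2N^{3/2}\rceil$ and $H=\lfloor(T-B)/L\rfloor-1$. Consider the windows $[hL+1,(h+1)L]$ for $1\le h\le H$. By (1), $L\le B$ and $HL\ge(T-B)/2$. Let $\beta$ be the expected fraction of pairs $(i,t)$, with $t$ in these windows, for which $t$ is $L$-quiet for $i$.

The adversary picks a user and a window uniformly at random and applies Lemma 2. Then (2) holds with $\gamma=\beta L/2$. The other users keep their nominal ages and contribute $(1-1/N)\Delta_0$. Since $\frac1{2N}+(1-\frac1N)\frac{N+1}2=\frac N2$, Lemma 1 gives
$$\Delta^{\pi,\sigma}\ge\frac{\alpha^2T}{2N}+\frac N2+\frac{\alpha\beta L}{2N}+\frac{\mathbb E[V]}{4NT}-\frac{N^2}{2T}. \tag{3}$$
If $\beta\ge1/8$, the third term is at least $\alpha\sqrt N/8$.

Suppose that $\beta<1/8$. In the windows, $t>2N$. Users that have never been scheduled have nominal age $t$, and all others have distinct nominal ages. The interval $(3N/4,5N/4)$ contains $2\lceil N/4\rceil-1\le3N/4$ integers. Hence at least $N/4$ users satisfy $|a_i(t)-N|\ge N/4$.

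Scheduling user $i$ in slot $t$ ends a nominal gap of length $a_i(t)$. Discarding the quiet pairs, we get
$$\mathbb E[V]\ge\sum_{i,t}\mathbb E\big[q_i(t)(a_i(t)-N)^2\big]\ge HL\Big(\frac N4-\beta N\Big)\frac1{2L}\frac{N^2}{16}\ge\frac{(1-\alpha)TN^3}{512L}.$$
As $L\le3N^{3/2}$, the fourth term of (3) is at least $(1-\alpha)\sqrt N/6144$.

Finally, $N^2/(2T)\le\sqrt N/(2C_0)$, so both cases give the theorem when $C_0$ is large. ∎

Next, we show that a schedule must soon either neglect one user or become predictable for another. Fix two users, labeled 1 and 2, and put $X_t=0$ for $t>T$. For integers $K\ge2$ and $M\ge1$, define
$$\tau_k=(312M)^{2^{k-1}-1},\qquad L_k=12M\tau_k,$$
so that $\tau_1=1$ and $\tau_{k+1}=312M\tau_k^2$. Call slot $s$ *exposed* if
$$\mathbb E[S_2(s,L_k)\mid\mathcal F_s]\ge2M\quad\text{for some }1\le k<K.$$
Call slot $t$ *$k$-marked* if it is exposed or $a_1(t)\ge k$. This event is determined by $\mathcal F_t$.

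**Lemma 3.** *For all $s$ and $1\le k\le K$, conditionally on $\mathcal F_s$, the interval $[s,s+\tau_k-1]$ contains a $k$-marked slot with probability at least $1/2$.*

**Proof:** Every slot is 1-marked. Assume the claim for some $k<K$, write $\tau=\tau_k$ and $L=L_k$, and condition on $\mathcal F_s$. Let $\omega$ be the first $(k+1)$-marked slot at or after $s$. We show that
$$\varepsilon:=\mathbb P(\omega\le s+L)\ge\frac1{24\tau}. \tag{4}$$
We may assume that $\varepsilon<1/4$. In particular, $s$ is not exposed.

Split $[s,s+L-1]$ into $12M$ blocks of length $\tau$. For each block, with probability at least $1/2-\varepsilon>1/4$, it contains a $k$-marked slot and $\omega>s+L$. So the expected number of $k$-marked slots $t<\omega$ in this window is at least $3M$. Since $s$ is not exposed, the expected number of these that are $L$-quiet for user 2 is less than $2M$.

Hence, in expectation, at least $M$ slots $t$ of the window are $k$-marked, precede $\omega$, and satisfy $q_2(t)>1/(2L)$. These conditions are determined by $\mathcal F_t$. Such a slot is not exposed, because $t<\omega$, so $a_1(t)\ge k$. If $X_t=2$, then $a_1(t+1)\ge k+1$ and $\omega=t+1$. The events $\{\omega=t+1\}$ are disjoint, so $\varepsilon\ge M/(2L)$, which is (4).

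Apply (4) to $24\tau$ consecutive intervals of $L+1$ slots. Their total length is at most $312M\tau^2=\tau_{k+1}$. The probability that none contains a $(k+1)$-marked slot is at most $(1-\frac1{24\tau})^{24\tau}<1/2$. ∎

The next theorem turns this alternative into an attack.

**Theorem 2.** *Under (1), every scheduling algorithm satisfies*
$$\max_\sigma\Delta^{\pi,\sigma}\ge\frac{\alpha^2T}{2N}+\frac N2+\frac\alpha N\big(\log\log T-\log\log\log\log T\big)-C\sqrt N.$$

**Proof:** Let users 1 and 2 be the two with the smallest expected total nominal ages. Let $K$ be the largest integer with $(312K)^{2^{K-1}}\le T_0$, and take $M=K$. By (1), $K\ge2$. Also, $312K\tau_K\le T_0$. Maximality gives $2^K\log(312(K+1))>\log T_0$. Together with $K\le1+\log\log T$, this implies
$$K\ge\log\log T-\log\log\log\log T-O(1). \tag{5}$$

The adversary listens until the first $K$-marked slot $s\le K\tau_K$. By Lemma 3, there is one with probability at least $1-2^{-K}$. It then acts as follows.

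- If $s$ is exposed, it applies Lemma 2 to user 2 with the corresponding $L_k$. This is allowed since $L_k\le\tau_K$ and $(K+1)\tau_K\le T_0$. The longest gap has conditional mean at least $B+K$.
- Otherwise $a_1(s)\ge K$, and it blocks user 1 for $B$ slots from $s$. This creates a gap of length at least $B+K-1$.
- If no marked slot appears, it blocks user 1 for the next $B$ slots.

The victim's longest gap has mean at least $B+(K-1)(1-2^{-K})\ge B+K-2$. Users $3,\dots,N$ contribute at least $(1-2/N)\Delta_0$. By (2) and Lemma 1,
$$\Delta^{\pi,\sigma}\ge\frac{\alpha^2T}{2N}+\frac{\alpha(K-2)}N+\frac N2-1-\frac{N^2}{2T}.$$
Now use (1) and (5). ∎

## IV. A Scheduling Algorithm and Its Nominal Age

The algorithm $\hat\pi$ keeps the users in a list, initially in any order. A user's position is its *rank*. The scheduled user moves to rank $N$, and each user of larger rank moves forward by one. Thus, always scheduling rank 1 is round robin. Set
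$$W=\sqrt N,\qquad D=\lceil4N^{3/2}\rceil,\qquad\rho_k=2^{-2^k-1}.$$
The algorithm alternates between two phases, starting with the first.

**Random phase.** In each of $D$ slots, independently draw a rank with distribution function
$$F_j=\frac j{W+j}\quad(0\le j<N),\qquad F_N=1,$$
and schedule the user of that rank.

**Sweep.** Start at level $k=1$. In each slot at level $k$, with probability $\rho_k/N$, make a *detour*: schedule a uniformly random user and go to level $k+1$. Otherwise, schedule rank 1. The sweep ends after $N$ consecutive slots without a detour.

The random phase perturbs round robin on all scales from $\sqrt N$ to $N$. The sweep limits the largest age, while its detours keep the adversary from skipping slots safely. Neither phase uses $\alpha$ or $T$.

From now on, $\mathcal F_t$ includes all random choices of $\hat\pi$ before slot $t$, and $q_i(t)$ is conditioned on this larger history. The rank probabilities $p_j=F_j-F_{j-1}$ satisfy
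$$\frac1D\le\frac W{(W+j-1)(W+j)}\le p_j\le\frac1W. \tag{6}$$
At level $k$ of a sweep, $q_i(t)\ge\rho_k/N^2$ for every user. A level lasts at most $N$ slots, and from any history at level $k$, the next level is reached with probability at most $\rho_k\le1/8$. So the expected remaining length of a sweep is always at most $2N$. A new sweep reaches level $k$ with probability at most
$$P_k=\prod_{j<k}\rho_j=2^{3-k-2^k},\qquad\text{and}\qquad\sum_{k\ge1}\frac{P_k}{\rho_k}=16. \tag{7}$$

Let $A=\max_{i,\,t\le T}a_i(t)$. The following lemma shows that $\hat\pi$ is nearly regular.

**Lemma 4.** *Under $\hat\pi$,*
$$\Delta_0\le\frac{N+1}2+4\sqrt N,\qquad\mathbb E[V]=O(TN^{3/2}),\qquad\mathbb E[A]\le\log\log T+O(N^{3/2}).$$

**Proof:** Give a user of rank $j$ the potential $W+j$, which drops to zero when the user is next scheduled. In a random-phase slot, the expected decrease is $F_{j-1}+p_j(W+j)\ge1$ by (6). In a sweep slot, it is at least $7/8$. So, from any history, the expected number of slots up to and including the user's next transmission is at most $2(W+j)$.

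Say that a user *stalls* when a user of larger rank is scheduled. By induction, the nominal age of a user of rank $j$ is at most $N+1-j$ plus its number of stalls since it was last scheduled, or since the start. The terms $N+1-j$ sum to $N(N+1)/2$ in each slot.

Scheduling rank $j$ creates $j-1$ stalls. Their expected total contribution to later slots is at most $2(j-1)(W+j)$. In a random-phase slot, the mean of this quantity is at most $4NW$, since the ranks $j<N$ together contribute at most $2NW$, and so does $j=N$. In a sweep slot, its mean is at most $4N^2/(8N)=N/2$. This proves the first bound. The second follows from the first, Lemma 1 and (1).

For the third, raise the initial age of rank $j$ to $N+1-j$. The nominal ages are then always distinct, and rank 1 is the oldest. The largest age does not increase when rank 1 is scheduled, and it equals $N$ after each sweep. Hence $A\le N+D+\kappa$, where $\kappa$ is the highest level of any sweep that starts by slot $T$. With $k_0=\lceil\log\log T\rceil$, (7) gives
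$$\mathbb E[\kappa]\le k_0+\sum_{k>k_0}TP_k\le k_0+8. \qquad ∎$$

## V. Age of the Algorithm against an Arbitrary Adversary

Fix a strategy $\sigma$ against $\hat\pi$. It suffices to treat deterministic $\sigma$, so $J_t$ is determined by $\mathcal F_t$. The adversary may attack several users, skip slots, abandon an attack and try again.

A slot in a gap of user $i$ is *blocked* if $J_t=i$, and *open* otherwise. It is a *hit* if $X_t=J_t=i$. A gap is *damaged* if it contains a hit. Let $x=x_i(t)$ be the number of blocked slots of the gap before slot $t$. An open slot is *risky* if
$$q_i(t)\,x(B-x)\ge4T.$$
We divide the slots of each damaged gap $g$ into four classes:

- $m_g$ blocked slots;
- $h_g$ open slots before the first hit;
- $y_g$ open slots after the first hit that are not risky;
- $z_g$ risky slots after the first hit.

Sums and maxima over $g$ range over the damaged gaps of all users. Note that $\sum_gm_g\le B$. Define
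$$Z=\max\Big\{0,\ \max_g\Big(y_g-\frac{B-m_g}4\Big)\Big\}.$$
The next lemma shows that the loss from splitting the budget among several gaps pays for all risky slots.

**Lemma 5.** *We have*
$$NT\Delta^{\hat\pi,\sigma}\le NT\Delta_0+\frac{B^2}2+B\Big(\frac12+\mathbb E[A]+\mathbb E[Z]\Big)+2\,\mathbb E\sum_g(h_g^2+y_g^2).$$

**Proof:** Undamaged gaps are nominal gaps, so their expected total contribution is at most $NT\Delta_0$. For a damaged gap, drop the subscript and put $u=h+y$. Its length $\ell=m+u+z$ is at most $T$, so
$$\begin{aligned}\frac{\ell(\ell+1)}2&\le\frac{m^2}2+m\Big(u+\frac12\Big)+u^2+Tz\\&\le m\Big(\frac{B+1}2+h\Big)+m\Big(y-\frac{B-m}4\Big)+\Big(Tz-\frac{m(B-m)}4\Big)+2h^2+2y^2.\end{aligned}$$
Sum over $g$, using $h_g\le A$ and $\sum_gm_g\le B$. It remains to show that the third terms have a sum with nonpositive mean.

If user $i$ is scheduled in a slot counted by $z_g$, then the gap ends there, with $m_g=x_i(t)$. This happens at most once per gap. Whether a slot is so counted is determined by $\mathcal F_t$. Summing over the counted pairs $(i,t)$,
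$$\mathbb E\sum_gm_g(B-m_g)\ge\mathbb E\sum_{(i,t)}q_i(t)\,x_i(t)\big(B-x_i(t)\big)\ge4T\,\mathbb E\sum_gz_g. \qquad ∎$$

To bound $y_g$, we divide a gap according to the budget already spent on it. Let $R=\lfloor\log W\rfloor$ and
$$\mu_0=1,\qquad\mu_r=4^rW\quad(1\le r\le R),\qquad\mu_{R+1}=\infty.$$
*Stage $r$* of a damaged gap is the interval of its slots after the first hit for which $\mu_r\le x<\mu_{r+1}$. Let $Y_{g,r}$ count the open, non-risky slots of this stage, so that $y_g=\sum_rY_{g,r}$. A gap *reaches* stage $r$ at the end of the first slot by which it has had a hit and at least $\mu_r$ blocked slots. A stage that is reached may be empty.

**Lemma 6.** *Conditionally on the history at which a gap $g$ reaches stage $r$,*
$$\mathbb E[Y_{g,r}^4]=O\big((2^rN)^4\big).$$

**Proof:** We claim that, given any history $\mathcal F_s$ in which slot $s$ belongs to the stage, the expected number of slots counted by $Y_{g,r}$ from $s$ onward is $O(2^rN)$.

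The claim implies the lemma by the argument of [17]. Let $\xi_t$ indicate that slot $t$ is counted, which is determined by $\mathcal F_t$. Then
$$Y_{g,r}^4\le24\sum_{t_1\le t_2\le t_3\le t_4}\xi_{t_1}\xi_{t_2}\xi_{t_3}\xi_{t_4}.$$
Take conditional expectations and apply the claim to the sums over $t_4,t_3,t_2,t_1$ in turn. We now prove the claim, conditioning throughout on $\mathcal F_s$.

*Case $r<R$.* Put $b=\lceil2^rW\rceil$, so that $W\le b\le N$ and $b\le2^{r+1}W$. Let $n$ be the number of random-phase slots in the rest of the stage. Let $n'$ be the number of these in which the user has rank at most $b$.

At most $\mu_{r+1}$ of the latter slots are blocked. By (6), each open one ends the gap with probability at least $W/(4b^2)$. Since the gap ends only once,
$$\mathbb E[n']\le\mu_{r+1}+\frac{4b^2}W\le20\cdot4^rW. \tag{8}$$

To compare $n$ with $n'$, define
$$\phi(j)=\frac{N\min\{j,b\}/b-j}{F_j},\qquad1\le j\le N.$$
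Then $\phi(N)=0$ and $0\le\phi(j)\le(N/b)(W+b)\le2N$. In a random-phase slot, rank $j$ becomes $N$ with probability $p_j$, becomes $j-1$ with probability $F_{j-1}$, and otherwise stays. The expected change of $\phi$ is therefore
$$F_{j-1}\phi(j-1)-F_j\phi(j)=1-\frac Nb\mathbf 1\{j\le b\},$$
where the first product is zero for $j=1$.

The $n$ slots form at most $n/D+2$ runs of consecutive slots. On each run, the changes of $\phi$ sum to at most $2N$. Since $D\ge4N$,
$$\mathbb E[n]-\frac Nb\mathbb E[n']\le2N\Big(\frac{\mathbb E[n]}D+2\Big)\le\frac{\mathbb E[n]}2+4N.$$
With (8), this gives $\mathbb E[n]\le48\cdot2^rN$. The rest of the stage meets at most $n/D+1$ sweeps. Each has expected remaining length at most $2N$, given the history when it is first met. Thus the expected remaining length of the whole stage is $O(2^rN)$.

*Case $r=R$.* Here $2^RN>N^{3/2}/2$, so a bound of $O(N^{3/2})$ suffices. Let $n''$ be the number of open random-phase slots in the rest of the gap. Each ends the gap with probability at least $1/D$, so $\mathbb E[n'']\le D$. A sweep containing slot $s$ contributes at most $2N$ in expectation.

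Consider the later sweeps. We have $x(B-x)\ge\frac B2\min\{x,B-x\}$, and $q_i(t)\ge\rho_k/N^2$ at level $k$. So an open slot at level $k$ is non-risky only if
$$\min\{x,B-x\}<Q_k:=\frac{8N^2}{\alpha\rho_k}.$$
The first $k$ levels take at most $kN\le Q_k$ slots. The sweep containing such a slot must therefore have started with $x<Q_k$ or $x>B-2Q_k$.

Let $\nu_k$ count the later sweeps that start within the gap with $x$ in one of these two ranges. The count $x$ increases with each blocked slot and never decreases, and consecutive sweeps are separated by $D$ random-phase slots. Treating the two ranges separately gives
$$\nu_k\le2+\frac{3Q_k+2n''}D.$$
Given the history at its start, each of these sweeps has at most $NP_k$ expected slots at level $k$. By (7), the expected number of counted slots in later sweeps is at most
$$N\sum_{k\ge1}P_k\Big(4+\frac{3Q_k}D\Big)\le8N+\frac{384N^3}{\alpha D}=O(N^{3/2}). \qquad ∎$$

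The adversary can afford many cheap attempts but few expensive ones. The following lemma uses this to combine the stages.

**Lemma 7.** *We have $\mathbb E\sum_g(h_g^2+y_g^2)=O(TN^{3/2})$ and $\mathbb E[Z]=O(N^{3/2})$.*

**Proof:** Let $n_r$ be the number of gaps that reach stage $r$. By (6), the expected number of hits in random phases is at most $B/W$. The expected number of sweep slots is at most $2NT/D\le T/W$. Hence $\mathbb E[n_0]\le2T/W$. A gap reaches stage $r\ge1$ only if $4^r\le m_g/W$, so summing a geometric series for each gap gives $\sum_{r\ge1}4^rn_r\le2B/W$. Thus
$$\mathbb E\sum_{r=0}^R4^rn_r\le\frac{4T}W. \tag{9}$$
Let $Y^{(n)}_r$ be the value of $Y_{g,r}$ for the $n$th gap to reach stage $r$, and zero if there is no such gap. By Lemma 6,
$$\mathbb E\big[(Y^{(n)}_r)^4\big]\le C(2^rN)^4\,\mathbb P(n_r\ge n). \tag{10}$$

*The sum of $h_g^2$.* The part of $g$ up to its first hit is a nominal gap, of some length $\ell'\ge h_g$. Different damaged gaps give different nominal gaps. As $h_g^2\le2N^2+2(\ell'-N)^2$, we get $\sum_gh_g^2\le2N^2n_0+2V$. By (9) and Lemma 4, its mean is $O(TN^{3/2})$.

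*The sum of $y_g^2$.* Let $r_g$ be the last stage that $g$ reaches, and put $\eta_{g,r}=Y_{g,r}/(2^rN)$. By the Cauchy–Schwarz inequality and $2^{d/2}\eta^2\le2^d+\eta^4$,
$$y_g^2\le4\sum_{r\le r_g}2^{(r_g-r)/2}Y_{g,r}^2\le8N^24^{r_g}+4N^2\sum_{r\le r_g}4^r\eta_{g,r}^4.$$
Summing over $g$ and using (10) and then (9), we obtain
$$\mathbb E\sum_gy_g^2=O\Big(N^2\,\mathbb E\sum_r4^rn_r\Big)=O(TN^{3/2}).$$

*The maximum $Z$.* Let $\theta_0=1/8$ and $\theta_r=2^{-(R-r)/2}/32$ for $1\le r\le R$, so that $\sum_r\theta_r\le1/4$. If $g$ is the $n$th gap to reach stage $r$, then $n-1$ other gaps each use at least $\mu_r$ of the budget. Hence $B-m_g\ge(n-1)\mu_r$, and
$$Z\le\frac D4+\sum_{r=0}^R\sum_{n\ge1}\Big(Y_r^{(n)}-\theta_r\big(D+(n-1)\mu_r\big)\Big)_+.$$
We have $(Y-a)_+\le Y^4/a^3$ for $a>0$. Also, $\mu_r\le D$ gives $\sum_{n\ge1}(D+(n-1)\mu_r)^{-3}\le2/(\mu_rD^2)$. By (10),
$$\mathbb E[Z]\le\frac D4+O\Big(\sum_{r=0}^R\frac{16^rN^4}{\theta_r^3\mu_rD^2}\Big).$$
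The term $r=0$ is $O(N)$. Since $4^R\le N$, each term with $r\ge1$ is $O(N^{3/2}2^{-(R-r)/2})$. The sum is therefore $O(N^{3/2})$. ∎

We can now bound the age of $\hat\pi$ under every attack.

**Theorem 3.** *Under (1), every adversarial strategy satisfies*
$$\Delta^{\hat\pi,\sigma}\le\frac{\alpha^2T}{2N}+\frac N2+\frac\alpha N\log\log T+C\sqrt N.$$

**Proof:** Insert Lemmas 4 and 7 into Lemma 5, and divide by $NT$. ∎

## VI. Nash and Stackelberg Value of the Game

The following theorem is our main result.

**Theorem 4.** *Fix $\alpha\in(0,1)$. Consider the game without diversity in which the base station has no feedback and the adversary observes all past transmissions. Write its value as*
$$\Delta^*=\frac{\alpha^2T}{2N}+\frac N2+\Lambda.$$
*Uniformly over $N\ge2$ and $T\ge C_0(\alpha)N^{3/2}$ with $\alpha T$ an integer,*
$$\Lambda=\Theta\Big(\sqrt N+\frac{\log\log T}N\Big), \tag{11}$$
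*and*
$$-\frac\alpha N\log\log\log\log T-C\sqrt N\ \le\ \Lambda-\frac\alpha N\log\log T\ \le\ C\sqrt N. \tag{12}$$
*In particular, $\Lambda=(1+o(1))\frac\alpha N\log_2\log_2T$ for fixed $N$ as $T\to\infty$. The same statements hold with $\max_\sigma\Delta^{\hat\pi,\sigma}$ in place of $\Delta^*$.*

**Proof:** Theorems 2 and 3 give (12) and the upper bound in (11). Theorem 1 gives $\Lambda\ge c\sqrt N$. Since $\log\log\log\log T\le\frac12\log\log T$, (12) then yields
$$\frac\alpha{2N}\log\log T\le\Lambda+C\sqrt N\le\Big(1+\frac Cc\Big)\Lambda,$$
which completes (11). All three theorems apply to $\hat\pi$, so the last statement follows in the same way. ∎

Finally, we compare this value with two standard designs. The first is the stationary class of [9], in which the $X_t$ are independent and identically distributed. The second guarantees a deadline between transmissions to each user. It includes schedules that reshuffle the users in every frame of $N$ slots.

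**Theorem 5.** *Assume (1).*

*(a) For every stationary algorithm, some fixed blocking pattern forces average age at least $\frac{\alpha^2T}{2N}+N-1-\frac{N^2}T$.*

*(b) For fixed $N$ and $T\to\infty$, every stationary algorithm satisfies*
$$\max_\sigma\Delta^{\pi,\sigma}\ge\frac{\alpha^2T}{2N}+\Big(\frac\alpha{2N}-o(1)\Big)\log T.$$

*(c) If an algorithm keeps all nominal ages at most an integer $d\ge1$ with probability one, then*
$$\max_\sigma\Delta^{\pi,\sigma}\ge\frac{\alpha^2T}{2N}+\frac\alpha{2N}\Big\lfloor\frac{T_0^{\,2^{-d}}}{312}\Big\rfloor.$$

**Proof:** (a) If user $i$ is scheduled with probability $u_i$, then $\mathbb E[a_i(t)]=\sum_{l=0}^{t-1}(1-u_i)^l$, which is convex and nonincreasing in $u_i$. Thus $\Delta_0$ is smallest for the uniform distribution, and $\Delta_0\ge N-N^2/T$. Blocking a uniformly random user for $B$ consecutive slots gives age at least $\alpha^2T/(2N)+(1-1/N)\Delta_0$. Some fixed choice of user does at least as well.

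(b) Some user has $u_i\le1/2$. Let $\gamma=\lfloor\frac12\log T\rfloor$. The first $T-B$ slots contain $\lfloor(T-B)/\gamma\rfloor$ disjoint blocks of length $\gamma$. Each misses this user independently with probability at least $T^{-1/2}$, so with probability $1-o(1)$ one of them does. The adversary blocks the user for $B$ slots immediately after the first such block, or during the last $B$ slots if there is none. Apply (2).

(c) Let $M=\lfloor T_0^{2^{-d}}/312\rfloor$. If $M=0$, block any user for $B$ consecutive slots. Otherwise, apply Lemma 3 with $K=d+1$, noting that $312M\tau_K\le T_0$. No nominal age reaches $K$ within the horizon, so with probability at least $1/2$ an exposed slot occurs by slot $\tau_K$. Apply Lemma 2 at the first such slot, or block one user for the next $B$ slots if there is none. Then (2) holds with $\gamma=M/2$. ∎

Theorem 3 also covers the fixed blocking patterns of [9]. Hence, when $N\to\infty$ with $C_0N^{3/2}\le T=o(N^2)$, part (a) shows that $\hat\pi$ asymptotically halves the worst-case average age of the stationary Stackelberg solution, whether or not the adversary listens.
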